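# Quasi-Polynomial Complexity for Semidefinite Feasibility to Relative Accuracy, Without a Bounding Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal P=\{x\mid A(x)\succeq0\}$, where $A(x)$ is a symmetric $m\times m$ matrix depending affinely on $x\in\Re^n$. Polynomial bounds for approximately solving this inequality involve the radius $R$ of a ball containing a solution, and $\ln R$ can be exponential in the size of the data. We remove $R$ when the error is measured relative to the diagonal. Let $\mathcal P_\epsilon$ be the solution set after the diagonal of $A(x)$ is multiplied by $1+\epsilon$. For arbitrary real data, $(mn\ln(1/\epsilon))^{O(\ln m)}$ arithmetic operations suffice to establish either that $\mathcal P=\emptyset$ or that $\mathcal P_\epsilon\ne\emptyset$. For rational data quasi-polynomially many bit operations suffice, and the second conclusion comes with a point, written using binary exponents. Neither boundedness nor an interior point is assumed. As a consequence, exact feasibility can be decided in an expected quasi-polynomial number of arithmetic operations after a random multiplicative perturbation of the diagonal data, which preserves all zeros and signs.

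Keywords: Semidefinite programming, rounding, relative accuracy, smoothed complexity.

## 1 Introduction

Let $A(x)=A_0+x_1A_1+\dots+x_nA_n$, where the $A_k$ are symmetric matrices of order $m\ge2$, and let $\mathcal P=\{x\mid A(x)\succeq0\}$. The ellipsoid method solves this inequality approximately in time polynomial in the input size, the number of digits required, and $\ln R$, where $R$ bounds the norm of a solution [7]. This paper concerns the dependence on $R$.

The issue is familiar for polytopes. Khachiyan's bound for minimal circumscribing ellipsoids is free of $R$ [8]. For maximal inscribed ellipsoids, Anstreicher [2] confined the effect of $R$ to a pre-rounding step, whose cost is linear in $\ln R$. Linear programming itself has recently been given a strongly polynomial algorithm by OpenAI; see [20].

For matrix inequalities the dependence on $R$ is much more serious. In Khachiyan's example,

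$$x_1\ge4,\qquad \begin{pmatrix}1&x_k\\x_k&x_{k+1}\end{pmatrix}\succeq0,\quad k=1,\dots,n-1,\tag{1}$$

every solution has doubly exponential norm. Such solutions are studied in [14], and they obstruct polynomial bounds for the sum-of-squares method [10]. Allowing an absolute error $\epsilon I$ does not help. The three inequalities $\sum x_kA_k\succeq2\epsilon I$, $\sum x_kA_k\succeq\epsilon I$ and $\sum x_kA_k\succ0$ are solvable together, so without $R$ the approximate problem contains the exact strict one. The known general bounds for exact feasibility are exponential [15].

We therefore measure the error on the scale of the solution itself. For $s>-1$ define

$$\mathcal P_s=\{x\mid A(x)+s\operatorname{Diag}A(x)\succeq0\}.$$

These sets increase with $s$, and $\mathcal P_0=\mathcal P$. When $A(x)$ has a positive diagonal, $x\in\mathcal P_\epsilon$ means that $A(x)$, scaled to unit diagonal, has no eigenvalue below $-\epsilon$. This is the measure that governs floating point Cholesky factorization [5]. Linear constraints, entered as $1\times1$ blocks, are not relaxed at all. For example (1), all points of $\mathcal P_{1/3}$ are still doubly exponential.

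Let $0<\epsilon\le1/3$. For arbitrary real data we give a deterministic algorithm that correctly asserts "$\mathcal P=\emptyset$" or "$\mathcal P_\epsilon\ne\emptyset$" in

$$\big(mn\ln(1/\epsilon)\big)^{O(\ln m)}\tag{2}$$

operations (Theorem 5.5). For rational data of length $L$, we either establish that $\mathcal P=\emptyset$ or find a point of $\mathcal P_\epsilon$, written using binary exponents, in

$$\big(L\ln(1/\epsilon)\big)^{O(\ln m)}\tag{3}$$

bit operations (Theorem 4.3). We know of no earlier subexponential bound for either task. We also obtain a pre-rounding step for matrix inequalities, accurate up to the relaxation $\mathcal P_\epsilon$, in which $R$ enters only through $\ln\ln R$ (Corollary 4.4).

The bound (2) has a consequence for the exact problem. Suppose each diagonal entry of the data is multiplied by an independent random factor, log-uniform in $[e^{-\sigma},e^{\sigma}]$, where $0<\sigma\le1$. Then exact feasibility can be decided, without error, in

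$$\big(mn\ln(3/\sigma)\big)^{O(\ln m)}\tag{4}$$

expected operations (Theorem 5.6). This is a zero-preserving perturbation of the kind proposed in [18]. The recent analysis of perturbed problems in [19] obtains polynomial time by approximating a normalized eigenvalue margin to absolute accuracy. Under our perturbations that margin can remain doubly exponentially small, as it does for (1) when $\sigma$ is small.

Our results have three limitations. The bounds are quasi-polynomial rather than polynomial, so for diagonal matrices they are weaker than [20]. They do not settle the worst-case complexity of exact feasibility. Finally, for real data with no known $R$ we obtain a decision but not a point.

The combinatorial tool we use is OpenAI's labeling recursion for mean-payoff games [11, 12], which descends from Parys [13]; see also [17] for contractions in the maximum norm. Allamigeon, Gaubert and Skomra [1] connected such games to nonarchimedean semidefinite programs with generic valuations, for which $2\times2$ minors suffice. Our contribution is a reduction that applies to every instance (Sections 3 and 4), and a way to run it in a number of operations independent of the data (Section 5). The use of local problems to correct a scaling is in the spirit of Chubanov [4], and Section 5 builds on Frank and Tardos [6].

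*Notation:* $\operatorname{Diag}X$ is $X$ with its off-diagonal entries set to zero, $X\bullet Y=\operatorname{tr}(XY)$, and $\lg=\log_2$. The *support* of $X\succeq0$ is $\{i\mid X_{ii}>0\}$. For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$, and $e$ is the vector of ones. The ball of radius $r$ about the origin is $B(0,r)$. An *operation* is an exact real addition, subtraction, multiplication, division or comparison. Bit operations can be simulated by these with polynomial overhead. We may assume that $\epsilon$ is a power of $1/2$.

## 2 Preliminaries

This section collects the tools taken from earlier work. The first is the recursion of [11, 12]. We need it for an oracle that is not the exact evaluation of any map, so we restate it and include a proof.

Let $\xi,\eta\in(\Re\cup\{-\infty\})^m$ each have a finite component. For $u\in\Re^m$ put $\mu(u)=\max_i(\xi_i-u_i)$, $\nu(u)=\max_i(\eta_i+u_i)$, and

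$$S(u,t)=\{i\mid \xi_i-u_i\ge\mu(u)-t\},\qquad T(u,t)=\{i\mid\eta_i+u_i\ge\nu(u)-t\}.$$

**Definition 2.1** *Fix $\tau>0$. An oracle assigns to each $u$ a set $\mathcal O(u)\subset\{1,\dots,m\}$. It respects $\xi$ at $u$ if $S(u,\tau)\subset\mathcal O(u)$, and respects $\eta$ at $u$ if $T(u,\tau)\cap\mathcal O(u)=\emptyset$.*

The following procedure enlarges the margin $\tau$ to $8^k\tau$, without knowledge of $\xi$ or $\eta$. The vectors $a$ and $b$ are positive.

> ALGORITHM (Label$(u,k,a,b)$):
> If $k\le0$, return $\mathcal O(u)$.
> If $a_ib_i>1$ for all $i$, return $\{i\mid a_i\le1\}$.
> $t=8^k\tau$, $s=t/512$, $v=u$.
> Do Until an iteration leaves $v$ unchanged (First pass)
> &emsp;$J=$ Label$(v,k-3,\frac87a,b)$.
> &emsp;Add $s$ to each $v_i$ with $i\in J$ and $v_i<u_i+3t$.
> End
> Do Until an iteration leaves $v$ unchanged (Second pass)
> &emsp;$J=$ Label$(v,k-2,a,\frac87b)$.
> &emsp;Subtract $s$ from each $v_i$ with $i\notin J$ and $v_i>u_i-3t$.
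> End
> $C=$ Label$(v,k-1,a,b)$.
> $(a_i',b_i')=(a_i/2,4b_i)$ for $i\in C$, and $(4a_i,b_i/2)$ for $i\notin C$.
> $J'=$ Label$(u,k,a',b')$.
> Return $\{i\in J'\mid v_i\ge u_i-t\}\cup\{i\mid v_i>u_i+t\}$.

**Lemma 2.2** *Let $k\ge0$, $t=8^k\tau$, and $J=\mathrm{Label}(u,k,e/m,e/m)$. For any oracle the procedure makes $((m+1)(k+1))^{O(\ln(m+1))}$ calls, all at points $v$ with $\|v-u\|_\infty\le4t$.*

1. *If the oracle respects $\xi$ at every point queried, then $S(u,t)\subset J$.*
2. *If the oracle respects $\eta$ at every point queried, then $T(u,t)\cap J=\emptyset$.*

Proof: Each pass makes $O(m)$ calls. The call producing $C$ decreases $k$. Every other call multiplies all products $a_ib_i$ by at least $8/7$, and does not increase $k$. A path in the recursion tree therefore has at most $k$ steps of the first kind and $O(\ln(m+1))$ of the second, which gives the count. The distance bound follows by induction from $3t+4t/8\le4t$.

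We prove parts 1 and 2 for every call, by induction on the tree, under the respective hypotheses $a(S(u,8t))\le1$ and $b(T(u,8t))\le1$. These hold at the root. Both base cases are immediate, since in the second one $b_i\le1$ implies $a_i>1$. In the remaining case $\|v-u\|_\infty\le3t$ throughout, so

$$S(v,t)\subset S(u,8t),\qquad T(v,t)\subset T(u,8t).\tag{5}$$

Hence the hypothesis on $a$ passes to each call that leaves $a$ unchanged, and similarly for $b$.

Consider part 1. The first pass does not increase $\mu(v)$. In the second pass no coordinate in $S(v,t/64)$ is lowered. Since $s<t/64$, during that pass $\mu(v)$ is constant and $S(v,t/64)$ can only grow. The final $v$ thus satisfies

$$v_i\ge u_i-t+[\mu(u)-\mu(v)]\ge u_i-t,\qquad i\in S(u,t).\tag{6}$$

Suppose that $a(S(v,t/64))\le7/8$ at the end of the first pass. Its last call then returns a set containing a maximizer of $\xi_i-v_i$. This coordinate was not raised, so it has $v_i=u_i+3t$. Hence $\mu(v)\le\mu(u)-3t$, and (6) places $S(u,t)$ in the output. Otherwise the final set $S(v,t/64)$ has $a$-weight above $7/8$, and lies in $C\cap S(u,8t)$. Then $a'(S(u,8t))\le\frac12+\frac48=1$, so $S(u,t)\subset J'$, and (6) again gives the result.

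For part 2, the first pass raises no coordinate in $T(v,s)$, and so leaves $\nu(v)$ constant. The second pass does not increase it. Thus the final $v$ has $v_i\le u_i+t-[\nu(u)-\nu(v)]\le u_i+t$ for $i\in T(u,t)$. If $b(T(v,t/8))\le7/8$, the last call of the second pass shows that a maximizer of $\eta_i+v_i$ has $v_i=u_i-3t$. Then $v_i\le u_i-2t$ on $T(u,t)$, and this set is excluded from the output. Otherwise $T(v,t/8)$ has $b$-weight above $7/8$ and is disjoint from $C$. By (5), $b'(T(u,8t))\le1$, so $T(u,t)\cap J'=\emptyset$, and the set is again excluded. □

We also use two polynomial-time lattice algorithms. Given rational $y\in\Re^r$ and $0<\theta<1$, the algorithm of [9] finds an integer $1\le q\le2^{r^2}\theta^{-r}$ and an integer vector $z$ with $\|qy-z\|_\infty\le\theta$. Given a rational lattice of rank $r$ and a rational target, the algorithm of [3] finds a lattice point whose distance from the target is at most $2^{r/2}$ times the minimum.

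**Definition 2.3** *For a positive integer $H$, write $\ell\sim_H\ell'$ if $c^T\ell$ and $c^T\ell'$ have the same sign (positive, negative or zero) for every integer vector $c$ with $\|c\|_\infty\le H$.*

**Lemma 2.4** *Suppose that $\ell\in\Re^r$ is accessible through sign queries on integer linear forms. An integer vector $\ell'\sim_H\ell$ can be found in time polynomial in $r$ and $\ln H$, using queries of polynomial length.*

Proof: This is the argument of [6], and we only check that sign queries suffice. Start with $w=\ell$ and $\theta=1/(4rH)$. While $w\neq0$, approximate $w/\|w\|_\infty$ by bisection to accuracy $2^{-r^2}\theta^{r+1}$, and apply [9]. This gives $q$ and $z$ with $\|qw/\|w\|_\infty-z\|_\infty\le2\theta$. The vector $w'=qw-\|w\|_\infty z$ has fewer nonzeros than $w$, and its components are again integer forms in $\ell$. If $\|c\|_\infty\le H$, then $c^Tw$ has the sign of $c^Tz$ when this is nonzero, and the sign of $c^Tw'$ otherwise. Replace $w$ by $w'$ and repeat, obtaining at most $r$ vectors $z^j$. The lengths of the coefficients grow additively. Take $\ell'=\sum_jK^{r-j}z^j$ with $K=2rH\max_j\|z^j\|_\infty+1$. □

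## 3 The scaling problem

We first homogenize. Let $\mathcal L$ be the linear space of block diagonal matrices with blocks $x_0$ and $x_0A_0+\dots+x_nA_n$. To *delete* an index is to pass to the subspace of matrices that vanish in the corresponding row and column, and to drop that row and column. A matrix $X\succeq0$ in $\mathcal L$ survives the deletion of any index outside its support.

Our algorithms delete indices until either the index of $x_0$ is deleted, or the current space contains an $X$ with

$$X+\epsilon\operatorname{Diag}X\succ0.\tag{7}$$

In the latter case $x_0>0$, and $(x_1,\dots,x_n)/x_0\in\mathcal P_\epsilon$. There are at most $m+1$ rounds. In statements about the current space $\mathcal L$ we use $m$ for the order of its matrices. If $\mathcal L=\{0\}$ all indices are deleted, so we assume that $d=\dim\mathcal L\ge1$.

For $u\in\Re^m$ let $D_u$ be the diagonal matrix with entries $2^{-u_i}$, and let $\mathcal L_u=D_u\mathcal LD_u$. With $\delta=\epsilon/(2048m^2)$, define

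$$\phi_i(u)=\max\{X_{ii}\mid X\in\mathcal L_u,\ -\delta I\preceq X\preceq I\},\tag{8}$$

$$F_i(u)=u_i+\tfrac12\lg\big(16m\max\{\phi_i(u),\delta\}\big).$$

The feasible region of (8) is well rounded within $\mathcal L_u$, however large $u$ or the data may be. The next lemma shows that these local problems give information about all solutions, including those that are very badly scaled at $u$.

**Lemma 3.1**

1. *$F$ is monotone, and $F(u+ce)=F(u)+ce$ for $c\in\Re$. Consequently $\|F(u)-F(v)\|_\infty\le\|u-v\|_\infty$.*
2. *Let $0\ne X\in\mathcal L$, $X\succeq0$, and $\xi_i=\frac12\lg X_{ii}$. Then $\phi_i(u)\ge4^{-t}/m$ for $i\in S(u,t)$.*
3. *Let $0\ne Z\succeq0$, $Z+\epsilon\operatorname{Diag}Z\in\mathcal L^\perp$, and $\eta_i=\frac12\lg Z_{ii}$. Then $\phi_i(u)\le1/(256m)$ for $i\in T(u,1)$.*

Proof: Undoing the scaling gives

$$4^{u_i}\phi_i(u)=\max\{X_{ii}\mid X\in\mathcal L,\ -\delta D_u^{-2}\preceq X\preceq D_u^{-2}\}.$$

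This feasible region grows with $u$, so $F$ is monotone. Also $\mathcal L_{u+ce}=\mathcal L_u$, which proves part 1. For part 2, the matrix $D_uXD_u$ divided by its trace is feasible in (8).

For part 3, let $W=D_u^{-1}ZD_u^{-1}$, so that $W+\epsilon\operatorname{Diag}W\in\mathcal L_u^\perp$ and $\operatorname{tr}W\le4mW_{ii}$. Every $X$ feasible in (8) satisfies

$$0=W\bullet X+\epsilon\sum_jW_{jj}X_{jj}\ \ge\ \epsilon W_{ii}X_{ii}-2\delta\operatorname{tr}W.$$

Hence $X_{ii}\le8m\delta/\epsilon=1/(256m)$. □

To evaluate (8) we need a suitable basis of $\mathcal L_u$. Regard a symmetric matrix as a vector with $N=m(m+1)/2$ components, indexed by pairs $p=(i,j)$ with $i\le j$, and put $u(p)=u_i+u_j$. Let the columns of the $N\times d$ matrix $M$ be a basis of $\mathcal L$. For a set $\mathcal B$ of $d$ independent rows, the *tableau* is $G=MM_{\mathcal B}^{-1}$. By Cramer's rule its entries are, up to sign, ratios of $d\times d$ minors of $M$. The scaled tableau

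$$G(u)_{qp}=2^{u(p)-u(q)}G_{qp},\qquad p\in\mathcal B,\tag{9}$$

has columns spanning $\mathcal L_u$, and its rows in $\mathcal B$ form an identity matrix.

Starting from any $\mathcal B$, visit each of the $d$ columns once. In each, pivot on an entry whose absolute value in $G(u)$ is at least half the largest in that column. We call this a *sweep*.

**Lemma 3.2** *After a sweep, the entries of $G(u)$ are at most $3^d$ in absolute value. Let $0<\alpha<1$ be rational and $\beta=\alpha\delta/(8md)$. Suppose a rational matrix $\tilde G$ agrees with $G(u)$ on the rows in $\mathcal B$, and is within $\beta$ of it in every entry. From $\tilde G$, $\alpha$ and $\delta$ one can compute in polynomial time rational $f_i$ and $y^i$ such that $X^i=G(u)y^i$ is feasible in (8), and*

$$|f_i-\phi_i(u)|\le\alpha,\qquad X^i_{ii}\ge\phi_i(u)-\alpha .$$

Proof: A column has entries at most 2 in absolute value just after it is visited. Each later pivot at most triples its largest entry. This gives the first claim.

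Consider (8) and its analogue for the range of $\tilde G$, both in the variable $y$. In either problem feasibility implies $\|y\|_\infty\le1$. The matrices $G(u)y$ and $\tilde Gy$ then differ by at most $\kappa=md\beta$ in spectral norm. If $y$ is feasible for one problem, then $y/(1+\kappa/\delta)$ is feasible for the other, and the objective changes by at most $\kappa+\kappa/\delta\le\alpha/4$. It is therefore enough to solve the problem for $\tilde G$ to accuracy $\alpha/4$. Its feasible region contains all $y$ with $\|y\|_\infty\le\delta/(md(3^d+1))$, so the ellipsoid method [7] does this in polynomial time. □

In particular, $F$ can be approximated at a rational point $u$ at a cost polynomial in $m$, $\ln(1/\epsilon)$, the binary length of $u$, and the number of digits required. For real data we form the large powers of two in (9) by repeated squaring, and round by bisection. For rational data $G$ has polynomial length, and we keep the exponents in binary. Entries of $G(u)$ below $\beta$ in absolute value may be replaced by zero, so no large power is ever expanded. The bit cost is then polynomial in the same quantities and $L$.

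## 4 Main stage

In this section a bound $R\ge3$ is given. We call $x\in\mathcal P$ *$R$-bounded* if every nonzero diagonal entry of $A(x)$ lies in $[1/R,R]$.

Choose an integer $K\ge\lg R+2$ with $K=O(\ln R)$, and let $\gamma=K/(K+1)$. By Lemma 3.1 the map $\gamma F$ is a contraction. Its fixed point $z$ satisfies

$$F(z)-z=z/K,\tag{10}$$

and therefore $\|z\|_\infty\le\rho_0=K\lceil\lg(16m/\delta)\rceil$. We locate $z$ by shrinking a box around it, as in [12]. Let $\tau$ be the largest power of $1/2$ strictly below $1/(16(K+1))$. The oracle at $v$ estimates each $\gamma F_i(v)-v_i$ with error at most $\tau$, and returns the indices whose estimate is positive.

> ALGORITHM (Main stage):
> Given $u=0$, $\rho=\rho_0$.
> Do Until $\rho<1/2$
> &emsp;Let $k$ be the largest integer with $t=8^k\tau\le\rho/8$.
> &emsp;$J=$ Label$(u,k,e/m,e/m)$.
> &emsp;$u_i=u_i+t/2$ for $i\in J$, $\ u_i=u_i-t/2$ for $i\notin J$, $\ \rho=\rho-t/2$.
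> End
> Round $u$ to a nearest integer vector $\bar z$.

**Lemma 4.1** *The main stage makes $O(\ln\rho_0)$ iterations, each with $0\le k=O(\ln\rho_0)$, and $\|\bar z-z\|_\infty\le1$.*

Proof: The counts follow from $\tau\le1/16$, $1/\tau=O(K)$ and $t>\rho/64$. We show that $\|z-u\|_\infty\le\rho$ is maintained. Take $\xi=z$ and $\eta=-z$, and suppose that $z_j\ge u_j+\rho-t$ for some $j$. Then $j\in S(u,t)$, and every queried point $v$ has $\mu(v)\ge\rho-5t\ge1/8$. For $i\in S(v,\tau)$, monotonicity gives

$$\gamma F_i(v)\ge\gamma F_i(z-\mu(v)e)=z_i-\gamma\mu(v)\ge v_i-\tau+(1-\gamma)\mu(v)>v_i+\tau .$$

The oracle thus respects $\xi$, and $j\in J$ by Lemma 2.2. In the same way, $z_j\le u_j-\rho+t$ implies $j\notin J$. So the updated box contains $z$. □

**Theorem 4.2** *Given real data and $R\ge3$, one can either find a point of $\mathcal P_\epsilon$ or establish that $\mathcal P$ has no $R$-bounded point, in*

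$$\big(m\ln\ln(mR/\epsilon)\big)^{O(\ln m)}\,\big(n\ln(1/\epsilon)\big)^{O(1)}\tag{11}$$

*operations.*

Proof: Run the main stage on the current space $\mathcal L$. If some $\bar z_j<1$, delete $j$ and repeat.

To justify the deletion, let $X\in\mathcal L$ correspond to an $R$-bounded point with $x_0=1$. Put $\xi_i=\frac12\lg X_{ii}$, and let $i$ maximize $\xi_i-z_i$. Part 2 of Lemma 3.1 gives $F_i(z)\ge z_i+2$, so $z_i\ge2K$ by (10). For $j$ in the support of $X$,

$$z_j\ge z_i+\xi_j-\xi_i\ge2K-\lg R\ge2,$$

and therefore $\bar z_j\ge1$. Thus $X$ survives. In particular, if the index of $x_0$ is deleted there is no $R$-bounded point.

Suppose instead that $\bar z\ge e$. Then $z\ge0$, and (10) gives

$$F(\bar z)\ge F(z)-e\ge z-e\ge\bar z-2e.$$

Since $\delta<1/(256m)$, this implies $\phi_i(\bar z)\ge1/(256m)$ for every $i$. Apply Lemma 3.2 at $\bar z$ with $\alpha=1/(512m)$, and let $X=\sum_iX^i\in\mathcal L_{\bar z}$. Then

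$$X\succeq-m\delta I=-\frac{\epsilon}{2048m}I,\qquad X_{ii}\ge\frac1{512m}-m\delta\ge\frac{3}{2048m}.$$

Hence $X$ satisfies (7), and so does $D_{\bar z}^{-1}XD_{\bar z}^{-1}\in\mathcal L$. The bound (11) follows from Lemmas 2.2, 3.2 and 4.1. □

For rational data $\ln\ln R$ can always be taken polynomial, which removes the parameter altogether.

**Theorem 4.3** *Let the data be rational, with total length $L\ge mn$. Within (3) bit operations one can either establish that $\mathcal P=\emptyset$, or find $(x_0,\dots,x_n)$ with $x_0>0$ and $(x_1,\dots,x_n)/x_0\in\mathcal P_\epsilon$. The vector is given exactly, as a sum of at most $n+1$ terms $2^{k}w$, where the integers $k$ and rational vectors $w$ have length polynomial in $L$ and $\ln(1/\epsilon)$.*

Proof: By [15], a feasible matrix inequality of order $m$ in $n$ variables, with integer coefficients of length at most $l$, has a solution with $\ln\|x\|\le l\,m^{O(n)}$. Suppose that $\bar x\in\mathcal P$. For each $i$ with $A_{ii}(\bar x)=0$ append the constraint $A_{ii}(x)\le0$. For each other $i$ append the block

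$$\begin{pmatrix}A_{ii}(x)&1\\1&y_i\end{pmatrix}\succeq0,$$

where $y_i$ is a new variable. Applying the cited bound to this system shows that $\mathcal P$ has an $R$-bounded point with $\ln\ln R=L^{O(1)}$.

Now use the algorithm of Theorem 4.2. It needs only $K$, which has polynomial length. Each space $\mathcal L$ has a basis of polynomial length, computed from the original data, and each evaluation of $F$ has polynomial bit cost. The final matrix is a combination of the $d\le n+1$ columns of $G$, whose coefficients are rationals times $2^{\bar z(p)}$. Expressing each column in terms of $(x_0,\dots,x_n)$ gives the stated form. □

We next give the analogue of the pre-rounding step of [2]. An ellipsoid is dilated about its center.

**Corollary 4.4** *Assume that $\operatorname{Diag}A_0=I$ and $B(0,1)\subset\mathcal P\subset B(0,R)$, where $R\ge3$ is given. Within (11) operations one can find an ellipsoid $E$ with $E\subset\mathcal P_\epsilon$ and $\mathcal P\subset(36m^2/\epsilon)E$.*

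Proof: Let $c_i=\max_{x\in\mathcal P}A_{ii}(x)$, so that $1\le c_i\le1+R$. Append the constraint $A_{ii}(x)\ge2^k$. If $2^k\le c_i/4$, the midpoint of $0$ and a maximizer is $2R$-bounded for the enlarged system. Bisection on the integer $k\in[-2,\lceil\lg R\rceil]$, using Theorem 4.2, therefore gives $x^i\in\mathcal P_{\epsilon/2}$ with $A_{ii}(x^i)\ge c_i/8$.

Let $\bar x$ be the average of these points and $D=\operatorname{Diag}A(\bar x)$, so that $D_{ii}\ge c_i/(8m)$. Put $W(x)=D^{-1/2}A(x)D^{-1/2}$ and, using the Frobenius norm,

$$E=\{x\mid\|W(x)-W(\bar x)\|\le\epsilon/4\}.$$

This is an ellipsoid because $\mathcal P$ is bounded, and its quadratic form requires no square roots. Since $W(\bar x)$ has unit diagonal and $W(\bar x)\succeq-(\epsilon/2)I$, we have $E\subset\mathcal P_\epsilon$. For $x\in\mathcal P$ we have $\|W(x)\|\le\operatorname{tr}W(x)\le8m^2$, while $\|W(\bar x)\|\le2m\le m^2$. □

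## 5 Preliminary stage

For real data no bound on $R$ follows from the dimensions. We now introduce a preliminary stage that replaces the logarithms of the minors of $M$ by rationals of polynomial length. Lemma 2.4 cannot be applied to all the minors, because there are exponentially many. The next lemma, a pigeonhole argument in the style of Siegel's lemma, shows that polynomially many of them account for the magnitudes of the rest.

Let $r_0$ be the least positive integer $r$ with $2^r>(r+1)^{Nd}(2+r+rd^2)$. It is bounded by a polynomial in $m$.

**Lemma 5.1** *Let $g_1,\dots,g_{r_0}$ be the absolute values of nonzero $d\times d$ minors of $M$. Then there are an index $j$ and coefficients $c_k\in\{-1,0,1\}$ such that $|\lg g_j-\sum_{k<j}c_k\lg g_k|\le r_0$.*

Proof: Write $r=r_0$. For $U\subset\{1,\dots,r\}$ let $f_U$ be the product of the corresponding minors, regarded as a polynomial in the $Nd$ entries of $M$. It has degree at most $r$ in each variable, and integer coefficients bounded by $(d!)^r\le2^{rd^2}$.

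There are $2^{2^r}$ families of subsets $U$. The sum of the $f_U$ over a family involves at most $(r+1)^{Nd}$ fixed monomials, with at most $2^{2+r+rd^2}$ choices for each coefficient. So two families have the same sum, and there is a nontrivial identity $\sum_U\sigma_Uf_U=0$ with $\sigma_U\in\{-1,0,1\}$.

Evaluate this identity at $M$, where no $f_U$ vanishes. Its largest term in absolute value is at most $2^r$ times the second largest. Take logarithms, and let $j$ be the largest index in the symmetric difference of the two corresponding sets. □

The algorithm keeps a list $g_1,\dots,g_r$ of absolute values of minors, initially empty. Put $\ell=(1,\lg g_1,\dots,\lg g_r)$. No logarithms are computed. The sign of an integer form $c^T\ell$ is found by comparing $2^{c_0}\prod g_k^{c_k}$ with 1, using repeated squaring. Let $C=2^{r_0+1}r_0$.

**Lemma 5.2** *Let $r<r_0$, $g>0$, and let $Q$ be a positive integer. In a number of operations polynomial in $m$ and $\ln Q$, one can either find an integer vector $c$ with*

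$$\|c\|_\infty\le2QC,\qquad|\lg g-c^T\ell/Q|\le1/Q,\tag{12}$$

*or establish that $\lg g$ is not within $r_0$ of any combination of the $\lg g_k$ with coefficients in $\{-1,0,1\}$.*

Proof: Apply Lemma 2.4 to $(\ell,\lg g)$ with $H=C$, obtaining integers $(h,v_1,\dots,v_r,w)$ with $h>0$. Use [3] to minimize $\|(hy,\ y^Tv-w)\|$ over integer vectors $y$, within a factor $2^{r/2}$. If a combination as in the statement exists, the minimum is at most $2hr_0$, and the value found is at most $hC$. A larger value therefore establishes the second alternative.

If the value is at most $hC$, then $\|y\|_\infty\le C$, and preservation of signs gives $|\lg g-\sum y_k\lg g_k|\le C$. Put $c_k=Qy_k$ for $k\ge1$, and find $c_0$ by bisection. □

When (12) is obtained we say that $g$ *fits*. A minor that does not fit will be appended to the list. By Lemma 5.1 this happens fewer than $r_0$ times.

The next lemma lets us move scaling vectors between the true magnitudes and their replacements. It is used only in the analysis. Put $H^+=(m+1)!\,H^{m+1}$.

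**Lemma 5.3** *Suppose that $\lambda\sim_{H^+}\lambda'$, where both vectors have first component 1. For every $w\in\Re^m$ there is a $w'\in\Re^m$ with $(\lambda,w)\sim_H(\lambda',w')$ and $\|w'\|_\infty\le H^+\|\lambda'\|_1$.*

Proof: Let the rows of $(U,V)$ be all integer forms with coefficients at most $H$ in absolute value that are nonnegative at $(\lambda,w)$. Call a row strict if it is positive there. We need $U\lambda'+Vw'\ge0$, with strict inequality in the strict rows.

By Motzkin's transposition theorem, such a $w'$ exists if and only if each extreme ray $y$ of $\{y\ge0\mid y^TV=0\}$ has $y^TU\lambda'\ge0$, strictly when $y$ uses a strict row. Each such ray has an integer generator with at most $m+1$ nonzeros, each at most $m!H^m$. Thus $\|y^TU\|_\infty\le H^+$. The conditions hold for $\lambda$, and hence for $\lambda'$.

The polyhedron $\{w'\mid U\lambda'+Vw'\ge0\}$ lies in an orthant, so it is pointed. Every point of its relative interior satisfies the strict inequalities. One such point is the average of its vertices, plus the average of the primitive integer generators of its extreme rays, if it has any. Cramer's rule bounds its components by $m!H^m(\|\lambda'\|_1+1)\le H^+\|\lambda'\|_1$. □

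Now set $\tau=1$ and $\alpha=1/(16m)$, take $\beta$ from Lemma 3.2, and define

$$Q=\lceil3^{d+2}/\beta\rceil,\qquad H_0=8Q^2C,\qquad H_1=H_0^+,\qquad H_2=H_1^+.$$

Lemma 2.4, followed by division by the first component, gives a rational $\ell'\sim_{H_2}\ell$ with first component 1.

Consider a nonzero tableau entry $G_{qp}$ whose numerator and denominator fit, with vectors $c$ and $\bar c$ in (12). Associate with it the linear form

$$\Lambda_{qp}(\ell,u)=(c-\bar c)^T\ell/Q+u(p)-u(q).$$

By (9) and (12), for every $u$,

$$\big|\,\lg|G(u)_{qp}|-\Lambda_{qp}(\ell,u)\big|\le2/Q.\tag{13}$$

The oracle at a point $u'$ works as follows.

1. It performs a sweep, pivoting in each column on a nonzero entry with the largest $\Lambda_{qp}(\ell',u')$. The minors needed for these comparisons, and for the final tableau, are tested using Lemma 5.2.
2. It forms $\tilde G$ by approximating each number $\operatorname{sign}(G_{qp})\,2^{\Lambda_{qp}(\ell',u')}$ within $\beta/3$. Zeros and the identity rows are kept exactly.
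3. It computes the $f_i$ of Lemma 3.2 from $\tilde G$, and returns $\{i\mid f_i\ge1/(8m)\}$.

> ALGORITHM (Preliminary stage and support test):
> Given an empty list.
> Do Until Label runs to completion
> &emsp;Compute $\ell'$ from the list, and the least $k$ with $8^k\ge2H_2\|\ell'\|_1$.
> &emsp;$J=$ Label$(0,k,e/m,e/m)$.
> &emsp;If a minor fails to fit, interrupt Label and append that minor to the list.
> End

**Lemma 5.4** *The algorithm runs Label at most $r_0$ times, with $k$ polynomial in $m$ and $\ln(1/\epsilon)$. The final set $J$ contains the support of every $X\succeq0$ in $\mathcal L$. If $J=\{1,\dots,m\}$, then $\mathcal L$ contains a matrix satisfying (7).*

Proof: The counts follow from Lemmas 2.4, 5.1 and 5.2.

We first interpret the oracle. Let $u'$ be a queried point, and let $u$ be any vector with $(\ell,u)\sim_{H_0}(\ell',u')$. One exists by Lemma 5.3. The forms $Q\Lambda_{qp}$ have integer coefficients bounded by $4QC$. Their values are therefore ordered in the same way at $(\ell,u)$ and $(\ell',u')$, and compare in the same way with each integer in $[-Q^2,Q^2]$. By (13), the oracle's pivots form a valid sweep at $u$.

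For the final tableau we thus have $|G(u)_{qp}|\le3^d$, and $\Lambda_{qp}(\ell,u)\le Q$. So the two values of $\Lambda_{qp}$ are either both below $-Q$, or within $1/Q$ of each other. In either case (13) gives

$$\big|\,|G(u)_{qp}|-2^{\Lambda_{qp}(\ell',u')}\big|\le3^{d+1}/Q\le\beta/3.$$

Lemma 3.2 therefore applies, and

$$|f_i-\phi_i(u)|\le1/(16m).\tag{14}$$

Now consider the completed run. Let $0\ne X\succeq0$ be in $\mathcal L$. Put $\xi_i=\frac12\lg X_{ii}$ on its support, and temporarily $\xi_i=0$ elsewhere. Lemma 5.3 gives a single vector $\xi'$ with

$$(\ell,\xi)\sim_{H_1}(\ell',\xi'),\qquad\|\xi'\|_\infty\le8^k/2.$$

For each queried $u'$, apply the lemma again in the opposite direction. This gives a $u$ with $(\ell,\xi,u)\sim_{H_0}(\ell',\xi',u')$.

Reset $\xi$ and $\xi'$ to $-\infty$ off the support. For $i,j$ in the support, the forms $\xi_i-u_i-\xi_j+u_j+1$ have the same signs as their primed versions. So $S(u,1)$, defined using $\xi$, equals $S(u',1)$, defined using $\xi'$. On this set part 2 of Lemma 3.1 and (14) give $f_i\ge3/(16m)$. Hence the oracle respects $\xi'$ at every query. By Lemma 2.2, $J$ contains the set $S(0,8^k)$ for $\xi'$, which is the whole support of $X$.

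Finally, suppose that no matrix in $\mathcal L$ satisfies (7). Then the subspace $\{X+\epsilon\operatorname{Diag}X\mid X\in\mathcal L\}$ contains no positive definite matrix, and so is orthogonal to some $0\ne Z\succeq0$. Equivalently, $Z+\epsilon\operatorname{Diag}Z\in\mathcal L^\perp$. Transfer $\eta_i=\frac12\lg Z_{ii}$ to a vector $\eta'$ as above. Part 3 of Lemma 3.1 and (14) give $f_i<1/(8m)$ on $T(u',1)$, so the oracle respects $\eta'$. By Lemma 2.2, $J$ misses the support of $Z$, which is nonempty. □

**Theorem 5.5** *There is a deterministic algorithm that, for arbitrary real data and $0<\epsilon\le1/3$, correctly asserts either that $\mathcal P=\emptyset$ or that $\mathcal P_\epsilon\ne\emptyset$, in $(mn\ln(1/\epsilon))^{O(\ln m)}$ operations.*

Proof: Compute $J$ for the current space. If it omits the index of $x_0$, then $\mathcal P=\emptyset$. If it contains all current indices, then $\mathcal P_\epsilon\ne\emptyset$. Otherwise delete the indices outside $J$ and repeat. Correctness follows from Lemma 5.4, since every positive semidefinite matrix survives the deletions. Each oracle call and each computation of $\ell'$ takes a number of operations polynomial in $m$ and $\ln(1/\epsilon)$. Lemma 2.2 bounds the number of calls. □

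We conclude with the application to exact feasibility. It uses the fact that passing from $\mathcal P$ to $\mathcal P_\epsilon$ is itself a small multiplicative change of the diagonal data.

**Theorem 5.6** *Fix arbitrary real data and $0<\sigma\le1$. Multiply each diagonal entry of each $A_k$ by $e^{\sigma\zeta}$, where the variables $\zeta$ are independent and uniform on $[-1,1]$. There is an algorithm that, given $\sigma$ and the perturbed data, always decides correctly whether the perturbed set $\mathcal P$ is empty, and uses $(mn\ln(3/\sigma))^{O(\ln m)}$ operations in expectation.*

Proof: Apply Theorem 5.5 to the perturbed matrices $A_k$, and stop if it reports that $\mathcal P=\emptyset$. Then apply it to the matrices $A_k-\epsilon\operatorname{Diag}A_k$. A positive answer shows that $\mathcal P_{-\epsilon^2}\ne\emptyset$, so $\mathcal P\ne\emptyset$, and we again stop. In the remaining case

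$$\mathcal P_\epsilon\ne\emptyset,\qquad\mathcal P_{-\epsilon}=\emptyset.\tag{15}$$

We then use an exact method. The set $\mathcal P$ is described by the signs of the $m$ coefficients of a characteristic polynomial, each of degree at most $m$ in $x$. Such a system is decided in $m^{O(n)}$ operations [16].

Since $\mathcal P_{-\epsilon}\subset\mathcal P_\epsilon$, the probability of (15) is $\Pr[\mathcal P_\epsilon\ne\emptyset]-\Pr[\mathcal P_{-\epsilon}\ne\emptyset]$. These are the probabilities of feasibility under two distributions, which differ by a shift of each $\zeta$ through

$$\frac1\sigma\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3\epsilon}{\sigma}.$$

Their total variation distance is at most $2m(n+1)\epsilon/\sigma$. Take $\epsilon$ within a factor of two of $\sigma m^{-cn}$, for a sufficiently large constant $c$. The exact method then contributes $O(1)$ to the expected cost, and (2) becomes (4). □
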